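\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\bf A Nonasymptotic Global Theory of Momentum SGD\\ in Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion approximations describe Momentum Stochastic Gradient Descent (MSGD) near one stationary point, as the step size $\eta$ vanishes with the momentum $\mu$ fixed. They do not say when the algorithm reaches a local minimum. We answer this question for the unmodified algorithm on objectives with strict saddle points. The saddles may be degenerate, and the noise need only excite one unstable direction at each. If there are finitely many saddles, then from any initialization the mean squared distance to the local minima is $O(\eta/(1-\mu))$ at every iteration after
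$O\big(\big(\frac{1-\mu}{\eta}+\frac1{1-\mu}\big)\log\frac1\eta\big)$.
The constants are uniform over $1-\mu\ge C\eta\log(1/\eta)$. Non-isolated saddles cost one more logarithm. We also find the exact leading term of the saddle escape time, and a Gaussian approximation with a rate. On a double well our convergence time is exact to leading order. There, at equal final accuracy, a fixed momentum gains nothing, and the best momentum gains an explicit factor smaller than two.
\end{abstract}

\section{Introduction}

Many learning problems ask for a minimizer of a nonconvex expected loss $F(x)=\EE f(x,\xi)$, $x\in\RR^d$, which can be accessed only through stochastic gradients. A standard method is Momentum Stochastic Gradient Descent (MSGD), built on the heavy ball of \citet{polyak}:
\begin{equation}\label{msgd}
x_{k+1}=x_k-\eta\nabla f(x_k,\xi_k)+\mu(x_k-x_{k-1}).
\end{equation}
Here the $\xi_k$ are independent copies of $\xi$, $\eta>0$ and $0\le\mu<1$.

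\citet{liu} studied \eqref{msgd} on landscapes whose stationary points are strict saddles or nondegenerate minima. With $\mu$ fixed and $\eta\to0$, they obtained a gradient flow sped up by $1/(1-\mu)$, and Ornstein--Uhlenbeck limits within distance $O(\sqrt\eta)$ of a stationary point. They concluded that momentum hastens the departure from a saddle and inflates the error at a minimum.

These limits do not combine into a convergence theorem. Moving from distance $\sqrt\eta$ to distance one takes a rescaled time of order $\log(1/\eta)$, and weak convergence says nothing on that horizon. Accordingly, \citet{liu} obtain a global rate only for streaming PCA, and they leave a nonasymptotic theory open. The closest other results treat continuous-time models, modified algorithms or strongly convex objectives (see Section~\ref{sec:disc}). This leads to the following question.

\begin{center}
\textbf{\emph{How many iterations does MSGD need to settle at a local minimum,\\ and how does this number depend on the momentum?}}
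\end{center}

The answer is expressed through the \emph{effective step size} $h=\eta/(1-\mu)$ and the \emph{inertia} $m=\eta/(1-\mu)^2$. Fixing $\mu$ forces $m\to0$. Our nonasymptotic bounds allow $m$ to be small, of order one, or large.

\begin{itemize}
\item \emph{MSGD converges to the local minima from every initialization.} With finitely many saddles, its mean squared error is $O(h)$ at all times after $O\big((1+m)h^{-1}\log(1/\eta)\big)$ (Theorem~\ref{thm:global}). Connected minima are allowed, and so are connected saddles at the price of a logarithm. For bounded inertia we give an explicit leading constant (Theorem~\ref{thm:const}).

\item \emph{The fluctuations at a minimum are Gaussian up to an error $O(\sqrt{h(1+m)})$} (Theorem~\ref{thm:gauss}). This holds from an arbitrary starting point, and the error vanishes whenever $1-\mu\gg\eta^{2/3}$.

\item \emph{The time to leave a fixed neighborhood of a saddle has an exact leading term, uniformly in $\mu$} (Theorem~\ref{thm:escape}). At equal $\eta$, momentum raises the escape rate. At equal $h$, it lowers it.
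\end{itemize}

For a double well we prove a matching lower bound (Theorem~\ref{thm:well}). It shows that the order and the constant above cannot be improved in general, and it identifies the best momentum for that problem.

Section~\ref{sec:set} states the assumptions. Sections~\ref{sec:global} and~\ref{sec:local} treat the global and the local dynamics, Section~\ref{sec:well} the double well, and Section~\ref{sec:disc} earlier work and limitations. Complete proofs are in the appendices.

\section{Momentum SGD}\label{sec:set}

Write $\Sigma(x)=\operatorname{Cov}[\nabla f(x,\xi)]$ and $S=\{x:\nabla F(x)=0\}$.

\begin{assumption}\label{ass:gen}~
\begin{itemize}
\item Smoothness: $F\in C^2(\RR^d)$ and $\|\nabla^2F\|\le L$.
\item Confinement: $\inf F>-\infty$ and $\liminf_{\|x\|\to\infty}\|\nabla F(x)\|>0$.
\item Noise: $\EE\nabla f(x,\xi)=\nabla F(x)$, $\|\nabla f(x,\xi)-\nabla F(x)\|\le\sigma$, and $\Sigma$ is continuous.
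\end{itemize}
\end{assumption}

\begin{assumption}[Regular Minima and Excited Strict Saddles]\label{ass:land}
Each point of $S$ is of one of two kinds.
\begin{itemize}
\item A \emph{saddle} $\hat x$: for some $a>0$ and some unit vector $v$, we have $\nabla^2F(\hat x)v=-av$ and $v^\top\Sigma(\hat x)v>0$. We write $a(\hat x)$ for the largest such $a$.
\item A \emph{minimum} $x^*$: for some $c>0$ and all $x$ near $x^*$,
\[
c\,\dist(x,S)^2\le F(x)-F(x^*)\le c^{-1}\|\nabla F(x)\|^2 .
\]
We write $\cM$ for the set of these points.
\end{itemize}
\end{assumption}

Both assumptions hold throughout. A stationary point with positive definite Hessian belongs to $\cM$, and so does a manifold of minimizers whose Hessian is positive definite in the normal directions. A saddle may have a singular Hessian. Relative to \citet{liu}, we add confinement, without which $\cM$ could be empty. Excitation is also needed in their escape bound, and without it an algorithm started at a saddle need never move.

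Multiplying $f$ by a constant and dividing $\eta$ by it does not change the iterates. We therefore normalize $L=1/24$ and $\inf F=0$; this affects only the unspecified constants below. Put
\begin{equation}\label{scales}
\gamma=1-\mu,\qquad \kappa=\sqrt{\gamma^2+\eta},\qquad \theta=\frac\gamma\kappa,\qquad
\omega=\frac{h}{\sqrt{1+m}},\qquad r=\frac{h}{1+m}.
\end{equation}
Then $1/r=1/h+1/\gamma$. The rate $\omega$ will govern expansion at saddles, and $r$ the loss of energy. We describe the Markov chain $(x_k,x_{k-1})$ in the coordinates
\[
z_k=(y_k,w_k),\qquad w_k=\frac{x_k-x_{k-1}}{\kappa},\qquad y_k=x_k+\mu\theta w_k ,
\]
and measure the error by $\dd_k=\dd(z_k)$, where $\dd(z)=\dist(z,\cM\times\{0\})$. This controls the velocity as well as the position, and $\dist(x_k,\cM)^2\le2\dd_k^2$.

We take $x_{-1}=x_0$ unless an initial state $z_0$ is specified. Positive constants $c,C$, and those implied by $\asymp$, depend on the problem and on the fixed quantities named in a statement. They never depend on $\eta$, $\mu$ or $k$.

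\section{Analyzing Global Dynamics by an Energy Function}\label{sec:global}

Let $\ell=\log(1/\eta)$ if there are finitely many saddles, and $\ell=\log^2(1/\eta)$ otherwise. Our main result is the following.

\begin{theorem}\label{thm:global}
For every $K$ there are $c,C>0$ with the following property. If $F(x_0)\le K$, $\mu\in[0,1)$, $\eta\le1/3$ and $\eta\ell\le c(1-\mu)$, then
\[
\EE\,\dd_k^2\le \frac{C\eta}{1-\mu}\qquad\text{for every}\quad
k\ge N:=\Big\lceil C\Big(\frac{1-\mu}{\eta}+\frac1{1-\mu}\Big)\ell\Big\rceil .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The coordinates are chosen so that the energy $F(y)+\frac12\|w\|^2$ decreases at rate $r$ away from stationary points, whatever the inertia. This bounds the time spent there and the number of visits to saddles. Theorem~\ref{thm:escape} bounds the length of each visit. Once near $\cM$, the chain stays there for the rest of a window of length $N$ with high probability. We apply this to the window that ends at time $k$. Appendix~\ref{app:global} gives the proof.
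\end{proof}

There is no upper limit on $k$, so the bound survives the rare transitions between different minima. With finitely many saddles, taking $h\asymp\epsilon$ gives mean squared error $\epsilon$ after $O(\epsilon^{-1}\log(1/\epsilon))$ iterations, for every $\mu\le1-\epsilon$.

To compare values of $\mu$ within that range we need the leading constant. Define
\begin{equation}\label{alphabeta}
\alpha_m(a)=\frac{2a}{1+\sqrt{1+4ma}},\qquad
\beta_m(\lambda)=\begin{cases}\dfrac{2\lambda}{1+\sqrt{1-4m\lambda}},&4m\lambda\le1,\\[2ex] 1/(2m),&4m\lambda>1.\end{cases}
\end{equation}

\begin{theorem}\label{thm:const}
Suppose $S$ is finite, and let $\lambda>0$ be the least Hessian eigenvalue on $\cM$. Fix $x_0$. Let $F_1>\dots>F_J$ be the values of $F$ at saddles that do not exceed $F(x_0)$, and let $a_j$ be the least $a(\hat x)$ among saddles with value $F_j$. Put
\[
\Theta(m)=\sum_{j=1}^J\frac1{\alpha_m(a_j)}+\frac1{\beta_m(\lambda)} .
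\]
Let $h\to0$ with $m\to\bar m\in[0,\infty)$, and set $k^*=\Theta(\bar m)\log(1/h)/(2h)$. Then for every $\delta>0$,
\[
\lim_{t\to\infty}\ \limsup_{h\to0}\ \sup_{k\ge(1+\delta)k^*}\PP(\dd_k^2>th)=0 .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
With bounded inertia, leaving a saddle costs a fixed amount of energy, so each level $F_j$ is visited at most once. The travel between stationary points takes $O(1/h)$ steps. The remaining time is governed by the local rates \eqref{alphabeta}. Appendix~\ref{app:const} gives the proof.
\end{proof}

\section{Analyzing Local Dynamics by Linearization}\label{sec:local}

\subsection{Local Dynamics Around Local Minima}

Let $x^*\in\cM$ have Hessian $H\succ0$, and put $z^*=(x^*,0)$ and $U_k=(x_k-x^*)/\sqrt h$. Let $(G_k)$ be the stationary Gaussian solution of
\begin{equation}\label{ar2}
G_{k+1}=G_k-\eta\big(HG_k+h^{-1/2}\vartheta_k\big)+\mu(G_k-G_{k-1}),\qquad \vartheta_k\ \text{i.i.d.}\ \mathcal N(0,\Sigma(x^*)).
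\end{equation}

\begin{theorem}\label{thm:gauss}
Suppose $\nabla^2F$ and $\Sigma$ are Lipschitz near $x^*$. Fix an integer $q$ and a sufficiently small $R>0$. The constants of Theorem~\ref{thm:global} can be chosen so that, under its hypotheses, the following holds. For $2N\le k\le k_1\le\dots\le k_q\le k+N$ and every $\phi\in C^3(\RR^{dq})$ whose derivatives of orders $0$ to $3$ are bounded by one,
\[
\Big|\EE\Big[\big(\phi(U_{k_1},\dots,U_{k_q})-\EE\phi(G_{k_1},\dots,G_{k_q})\big)\mathbf 1\{\|z_k-z^*\|\le R\}\Big]\Big|\le C'\sqrt{h(1+m)},
\]
where $C'$ is a constant. In an orthonormal basis in which $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$,
\begin{equation}\label{cov}
\operatorname{Cov}(G_k)_{ij}=\frac{\Sigma(x^*)_{ij}}{\lambda_i+\lambda_j+\frac{\mu m}{1+\mu}(\lambda_i-\lambda_j)^2-\frac{\eta}{1+\mu}\lambda_i\lambda_j}.
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
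Theorem~\ref{thm:global} bounds the error made by linearizing the gradient over the last $O(N)$ steps. We then replace the noise terms by Gaussian ones, one at a time. Appendix~\ref{app:gauss} gives the proof.
\end{proof}

For fixed $\mu$, \eqref{cov} tends to the solution $\Gamma$ of $H\Gamma+\Gamma H=\Sigma(x^*)$. On the scale $\sqrt\eta$ this is the covariance $\Gamma/(1-\mu)$ of \citet{liu}, now with a rate and a burn-in time. Inertia changes only the off-diagonal entries. Thus the leading mean squared error of the Gaussian approximation depends on $(\eta,\mu)$ only through $h$, and we regard two tunings with the same $h$ as equally accurate.

\subsection{Local Dynamics Around Saddle Points}

For $b\ge0$, let $\rho(b)\ge1$ be the larger root of
\begin{equation}\label{root}
(\rho-1)(\rho-\mu)=\eta b\rho .
\end{equation}
For a saddle $\hat x$, put $\hat z=(\hat x,0)$, $a=a(\hat x)$, and
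\[
\tau_R=\min\{k\ge0:\|z_k-\hat z\|>R\},\qquad n^*=\frac{\log(1/\omega)}{2\log\rho(a)} .
\]

\begin{theorem}\label{thm:escape}
For every $\delta\in(0,1)$ and every sufficiently small $R>0$ there are $c,C>0$ such that the following hold for all $\mu\in[0,1)$ and $h\le c$.
\begin{itemize}
\item[(i)] For every initial state $z_0$ and all $t\ge0$,\quad $\PP\big(\tau_R>(1+\delta)n^*+t/\omega\big)\le Ce^{-ct}$.
\item[(ii)] If $z_0=\hat z$ and $a=-\lambda_{\min}(\nabla^2F(\hat x))$, then\quad $\PP\big(\tau_R\le(1-\delta)n^*\big)\le C\omega^{\delta^2}$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch]
Run two independent copies from the same state. Their difference starts at zero and follows an almost linear recursion, even at a degenerate saddle. With constant probability it grows at least like $\sqrt\omega\,\rho(b)^k$, for $b$ just below $a$, and then one copy must leave. If this growth fails, it usually fails early, and we can restart both copies. This yields a renewal inequality for the squared survival probability. Appendix~\ref{app:escape} gives the proof.
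\end{proof}

\citet{liu} bound the time to reach distance $O(\sqrt\eta)$ with probability $3/4$. Theorem~\ref{thm:escape} reaches a fixed distance, and has an exponential tail and a matching lower bound. For fixed $\mu$ it gives $n^*\sim\frac{1-\mu}{2a\eta}\log\frac1\eta$, in agreement with their factor $1-\mu$. In general, \eqref{root} implies
\[
\log\rho(a)\le\sqrt{\eta a},\qquad \rho(a)\le1+ha,
\]
with equality in the second bound only for $\mu=0$. So the gain at equal $\eta$ saturates as $\mu\to1$, and at equal $h$ plain SGD has the largest escape rate.

\section{Example: A Double Well}\label{sec:well}

Let $d=1$ and $a,\lambda>0$. Let $F$ be an even $C^2$ function, normalized as in Section~\ref{sec:set}, with
\[
F''(0)=-a,\qquad F'(x)=\lambda(x-1)\ \text{ for }x\ge\tfrac12,\qquad \lambda(x-1)\le F'(x)<0\ \text{ for }0<x<\tfrac12 .
\]
Such functions exist for every ratio $a/\lambda$. The noise satisfies Assumption~\ref{ass:gen} with $\Sigma>0$. There is one saddle, $\cM=\{-1,1\}$, and $\Theta(m)=1/\alpha_m(a)+1/\beta_m(\lambda)$ for $x_0=0$.

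\begin{theorem}\label{thm:well}
Let $x_0=0$, $h\to0$ and $m\to\bar m\in[0,\infty]$. Define $k^*$ as in Theorem~\ref{thm:const} if $\bar m<\infty$, and by $k^*=m\log(1/h)/(2h)$ if $\bar m=\infty$. Then for every $\delta\in(0,1)$,
\[
\PP\Big(\min_{k\le(1-\delta)k^*}\dd_k^2\ge h^{1-\delta/3}\Big)\to1 .
\]
\end{theorem}

Appendix~\ref{app:well} gives the proof. There are three consequences.

\medskip\noindent$\bullet$ {\bf The order is optimal.} In every regime $k^*\asymp r^{-1}\log(1/h)$. This matches $N$ in Theorem~\ref{thm:global} whenever $1-\mu\ge\eta^{1-\epsilon}$ for some fixed $\epsilon>0$.

\medskip\noindent$\bullet$ {\bf The constant is attained.} For $\bar m<\infty$, Theorems~\ref{thm:const} and~\ref{thm:well} show that the squared error falls to order $h$ at time $(1+o(1))k^*$.

\medskip\noindent$\bullet$ {\bf Critical damping is best.} On $(0,1/(4\lambda))$ we have $\Theta'(m)=(1+4ma)^{-1/2}-(1-4m\lambda)^{-1/2}<0$. Beyond that interval $\Theta$ increases, and $\bar m=\infty$ is slower by an unbounded factor. At a given $h$, the best tuning is therefore $1-\mu\sim4\lambda h$. Its speedup over plain SGD is
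\[
\frac{\Theta(0)}{\Theta(1/(4\lambda))}=\frac{2\sqrt{1+a/\lambda}}{1+\sqrt{1+a/\lambda}}\in(1,2).
\]
Every fixed $\mu$ has $\bar m=0$ and gives no speedup at leading order. At equal accuracy, the optimal momentum loses time at the saddle and recovers more at the minimum. This reverses the roles that the two regions play at equal $\eta$.

\section{Discussions}\label{sec:disc}

\noindent$\bullet$ {\bf Related Literature.} The closest global result is due to \citet{hu}, who build on \citet{kifer}; \citet{yang} treat the first-order analogue. For a heavy-ball SDE with fixed friction, \citet{hu} show that the mean time to hit a fixed neighborhood of a minimum is asymptotically at most logarithmic in the noise level. Their exit constant and their accounting of saddles level by level are the continuous-time precedents of Theorems~\ref{thm:escape} and~\ref{thm:const}. They assume a Morse objective, a $C^2$ linearization at each saddle, and nondegenerate noise in both position and velocity. They leave aside the discrete algorithm and degenerate saddles. Our results need none of those three assumptions, are uniform in the friction, and reach the noise floor at all later times.

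\citet{wla} find approximate second-order stationary points with a variant of MSGD that periodically enlarges its step, assuming several alignment conditions along the trajectory. \citet{gadat} prove almost sure convergence with decreasing steps. For second-order guarantees without momentum, see \citet{dan}, \citet{fang}, \citet{vlaski} and \citet{jin21}. These complexity results apply to broader classes of objectives, and concern finding one approximately second-order stationary iterate.

The correspondence between MSGD and SGD with step $h$ is well known \citep{yuan}. \citet{wang} prove it with weak error $O(\sqrt m)$ over $O(1/h)$ steps, and also in a slow limit along a manifold of minima; both results have $m\to0$. For strongly convex objectives, \citet{lee} prove a Gaussian limit for the last iterate at fixed $\mu$, under weaker moment assumptions than ours. \citet{seo} obtains a Wasserstein rate for strongly convex SGD without momentum. Stationary covariances such as \eqref{cov} are known for quadratic objectives \citep{gitman,ziyin}, and so is the role of critical damping \citep{polyak,qian}. Table~\ref{tab} compares the results on momentum.

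\begin{table}[ht]
\centering\footnotesize
\caption{Results on stochastic momentum with a constant step size.}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
&Dynamics&Setting&Guarantee\\\hline
This paper&MSGD&strict saddles, uniform in $\mu$&global, last iterate, nonasymptotic\\\hline
\citet{liu}&MSGD&strict saddles, fixed $\mu$&ODE and local SDE limits\\\hline
\citet{hu}&SDE model&Morse, fixed friction&asymptotic hitting time\\\hline
\citet{wla}&modified MSGD&trajectory conditions&second-order stationarity\\\hline
\citet{wang}&MSGD&$m\to0$&comparison with SGD\\\hline
\citet{lee}&MSGD&strongly convex, fixed $\mu$&contraction, Gaussian limits\\\hline
\end{tabular}
\end{table}

\noindent$\bullet$ {\bf Origins of the Technique.} Our energy interpolates between the mechanical energy and functions of the shifted iterate $x_k+\frac{\mu}{1-\mu}(x_k-x_{k-1})$, which is used for example by \citet{ghadimi}. Comparing two trajectories at a saddle is an idea of \citet{jin17}; we use independent copies and add a renewal argument. The exponential weights in that proof follow the Lyapunov--Perron method. Excitation conditions like ours appear in \citet{bd} and \citet{dan}. Theorem~\ref{thm:gauss} uses Lindeberg's replacement method.

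\medskip\noindent$\bullet$ {\bf Limitations and Extensions.} The constants $c,C$ depend on the landscape and the dimension. Theorem~\ref{thm:gauss} concerns smooth functions of finitely many iterates. We show that $\Theta$ is attained only for the double well; in general it is an upper bound, since a trajectory can miss saddles. An exact constant for every landscape would call for an analysis like that of \citet{bakhtin}. We do not know whether the second logarithm for non-isolated saddles is necessary.

\appendix

\section{Basic Estimates}\label{app:basic}

In all proofs $h$ is below a sufficiently small constant. We write $\EE_k$ for conditional expectation given the history up to $z_k$, and $\zeta_k=\nabla f(x_k,\xi_k)-\nabla F(x_k)$. This appendix uses only that the $\zeta_k$ are martingale differences bounded by $\sigma$.

\subsection{The Energy}

The definitions \eqref{scales} give
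\begin{gather*}
\omega=\eta/\kappa=\theta h,\qquad r=\theta\omega\le\gamma,\qquad \omega^2=hr,\qquad \eta/2\le\omega\le\kappa,\\
\kappa-\gamma\theta=\omega,\qquad \eta+\mu r=(1+h)r .
\end{gather*}
We have $w_{k+1}=\mu w_k-\omega\nabla f(x_k,\xi_k)$ and $y_{k+1}=x_k+(\kappa+\mu\theta)w_{k+1}$. Hence \eqref{msgd} reads
\begin{equation}\label{normal}
z_{k+1}=(y_k+\mu\omega w_k,\ \mu w_k)-\omega B\big(\nabla F(x_k)+\zeta_k\big),\qquad Bg:=\big((1+h)\theta g,\ g\big).
\end{equation}
Define
\[
V(z)=F(y)+\tfrac12\|w\|^2,\qquad D(z)=\|\nabla F(y)\|^2+\|w\|^2,
\]
and write $V_k,D_k$ for their values at $z_k$. By \eqref{normal}, $z_{k+1}=(y_k,\mu w_k)+O(\omega\sqrt{D_k})-\omega B\zeta_k$. So if $z_k$ and $\bar z=(\bar x,0)$ lie in a fixed bounded set, then
\begin{gather}
\|y_{k+1}-y_k\|\le C\omega,\qquad \|z_{k+1}-\bar z\|\le\|z_k-\bar z\|+C\omega,\label{step}\\
\|z_{k+1}-\bar z\|^2\le\|z_k-\bar z\|^2+C\omega\sqrt{D_k}+C\omega^2+M_k,\qquad \EE_kM_k=0,\quad|M_k|\le C\omega.\label{step2}
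\end{gather}

\begin{lemma}\label{lem:energy}
For any $C^2$ objective with $\|\nabla^2F\|\le1/8$,
\begin{equation}\label{drift}
V_{k+1}\le V_k-\tfrac r5D_k+\langle p_k,\zeta_k\rangle+Chr\|\zeta_k\|^2,
\end{equation}
where $p_k$ is a function of $z_k$ with $\|p_k\|^2\le9hrD_k$. Moreover, there are constants $c_0,C_0>0$ such that, with $s=c_0/h$,
\begin{equation}\label{expdrift}
\EE_k\,e^{s(V_{k+1}-V_k)}\le e^{-srD_k/8+C_0r}.
\end{equation}
\end{lemma}

\begin{proof}
Put $g=\nabla F(y_k)$, $w=w_k$, $u=\nabla F(x_k)-g$ and $p_k=-(1+h)rg-\mu\omega w$. Then $\|u\|\le\theta\|w\|/8$ and $\|p_k\|\le2r\|g\|+\omega\|w\|\le3\omega\sqrt{D_k}$. Expand $V_{k+1}$ using \eqref{normal} and Taylor's formula. The two terms $\pm\mu\omega\langle g,w\rangle$ cancel, and
\[
V_{k+1}-V_k\le-(1+h)r\|g\|^2-\tfrac{1-\mu^2}2\|w\|^2+\langle p_k,u+\zeta_k\rangle+C\omega^2(D_k+\|\zeta_k\|^2).
\]
Here $1-\mu^2\ge r$ and
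\[
|\langle p_k,u\rangle|\le\tfrac r4\|g\|\|w\|+\tfrac r8\|w\|^2\le\tfrac r8\|g\|^2+\tfrac r4\|w\|^2 .
\]
The terms without $\zeta_k$ therefore sum to at most $-(\frac14-Ch)rD_k$, which proves \eqref{drift}. Hoeffding's lemma gives $\EE_ke^{s\langle p_k,\zeta_k\rangle}\le\exp(\frac92c_0\sigma^2\,srD_k)$. A small $c_0$ then gives \eqref{expdrift}.
\end{proof}

By \eqref{expdrift}, $\exp\big(sV_k+\frac{sr}8\sum_{i<k}D_i-C_0rk\big)$ is a supermartingale. So for $j\le k$ and $t>0$,
\begin{equation}\label{budget}
\PP\Big(V_k+\frac r8\sum_{j\le i<k}D_i>V_j+t\Big)\le e^{C_0r(k-j)-st}.
\end{equation}

\subsection{Confinement and Trapping}

We first record some geometry. Outside a large ball $\|\nabla F\|\ge c$. A gradient trajectory must reach this ball, and until then $F$ falls by at least $c$ per unit length. Hence $F(x)\ge c\|x\|-C$ and $\dd\le C(1+V)$. Also, $S$ is compact, and $D$ is bounded below outside every neighborhood of $S\times\{0\}$.

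Stationary points near a saddle have a negative Hessian eigenvalue, so they are saddles. Stationary points near $x^*\in\cM$ are minima with value $F(x^*)$. Thus the saddles and $\cM$ are disjoint compact sets, and $\cM$ splits into finitely many separated pieces on which $F$ is constant. Let $F^*(y)$ be the value on the piece nearest to $y$. By compactness there is $R_0>0$ such that the $R_0$-neighborhoods of the pieces are separated and
\[
W(z):=V(z)-F^*(y)\asymp\dd(z)^2\asymp D(z)\qquad\text{when }\dd(z)\le R_0 .
\]
Put $T_R=\min\{k:\dd_k>R\}$.

\begin{lemma}\label{lem:trap}~
\begin{itemize}
\item[(i)] There is $K_0$ such that, if $K\ge K_0$ and $V_0\le K$, then $\PP(V_k>K+t)\le Ce^{-st}$ for all $k$ and $t\ge0$. In particular, $\EE\,\dd_k^4\le C(1+K)^4$.
\item[(ii)] If $\dd_0\le R\le R_0/2$, then, with constants independent of $R$,
\[
\PP(T_R\le n)\le e^{-cR^2/h}\big(e^{C\dd_0^2/h}+Crn\big),\qquad \EE[\dd_n^2;T_R>n]\le Ce^{-crn}+Ch .
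\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Choose $K_0$ so that $D\ge c$ on $\{V\ge K_0\}$. On that set the right side of \eqref{expdrift} is at most $1-r$. Hence $\EE_ke^{sV_{k+1}}\le(1-r)e^{sV_k}+Cre^{sK_0}$ everywhere, and $\EE e^{sV_k}\le Ce^{sK}$.

(ii) By \eqref{step}, up to and including time $T_R$ we have $\dd_k\le R_0$, and $F^*(y_k)$ is constant. For $k<T_R$, \eqref{expdrift} gives
\[
\EE_ke^{sW_{k+1}}\le e^{sW_k}e^{r(C_0-csW_k)}\le e^{sW_k}+Cr .
\]
For the last step, distinguish whether $csW_k\ge C_0$. Optional stopping and Markov's inequality give the first bound. For $k<T_R$, \eqref{drift} gives $\EE_kW_{k+1}\le(1-cr)W_k+Chr$. Since $W_{k+1}\ge0$, iterating gives the second bound.
\end{proof}

In particular, for each fixed $R\le R_0/2$ and all sufficiently small $R'\in(0,R/2]$,
\begin{equation}\label{stay}
\dd_0\le R'\ \text{ and }\ rn\le h^{-2}\quad\Longrightarrow\quad\PP(T_R\le n)\le Ch^2 .
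\end{equation}

\subsection{The Linearized Recursion}

For symmetric $H$ with $\|H\|\le L$, let $A$ be the matrix of \eqref{normal} for the objective $\frac12x^\top Hx$ without noise. Then $\|A\|\le C$. For fixed $H\succ0$, \eqref{drift} gives
\begin{equation}\label{stable}
\|A^n\|\le Ce^{-crn}.
\end{equation}
For $\rho>0$ put $b_\rho=(\rho-1)(\rho-\mu)/(\eta\rho)$. Suppose $Hv=-b_\rho v$, and let $\nu=\mu/\rho$. Define a linear functional by
\begin{equation}\label{functional}
\Lambda(z_k)=\frac{\langle v,x_k-\nu x_{k-1}\rangle}{\kappa}=\Big\langle v,\frac{1-\nu}\kappa x_k+\nu w_k\Big\rangle .
\end{equation}
Since $\rho+\nu=1+\mu+\eta b_\rho$ and $\rho\nu=\mu$, recursion \eqref{msgd} gives $\Lambda(Az)=\rho\Lambda(z)$ and $\Lambda(Bg)=\langle v,g\rangle$.

\begin{lemma}\label{lem:form}
Fix $K$. Suppose that $\rho$ and $b=b_\rho$ satisfy
\[
|\rho-1|\le K\omega,\qquad\rho^2-\mu\ge\kappa/K,\qquad|b|\le2L,\qquad\|(H+bI)^{-1}\|\le K .
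\]
There are a quadratic form $Q$ with $|Q(z)|\le C\|z\|^2$ and a constant $\epsilon_0>0$ with the following property. Suppose
\[
\Delta_{k+1}=A\Delta_k-\omega B(\varphi_k+\chi_k),
\]
where $\|\varphi_k\|\le\epsilon_0\|\Delta_k\|$, $\EE_k\chi_k=0$ and $\|\chi_k\|\le2\sigma$. Then
\begin{equation}\label{form}
Q(\Delta_{k+1})\le\rho^2Q(\Delta_k)-c\omega\|\Delta_k\|^2+C\omega^2+M_k,\qquad\EE_kM_k=0,\quad|M_k|\le C\omega\|\Delta_k\| .
\end{equation}
If $H+bI\succ0$, then also $Q(z)\ge c\|z\|^2$ and $\|A^n\|\le C\rho^n$.
\end{lemma}

\begin{proof}
Let $x_k$ follow the noiseless recursion with parameters $(\eta,\mu,H)$. Then $\tilde x_k=\rho^{-k}x_k$ follows it with parameters
\[
\tilde\eta=\eta/\rho,\qquad\tilde\mu=\mu/\rho^2,\qquad\tilde H=H+bI,
\]
because $(1+\tilde\mu)I-\tilde\eta\tilde H=((1+\mu)I-\eta H)/\rho$. Mark all quantities of this second system with a tilde. We have $\|\tilde H\|\le1/8$ and $\kappa/K\le\rho^2-\mu\le\gamma+3K\omega\le C\kappa$. Thus $\tilde\gamma\asymp\tilde\kappa\asymp\kappa$ and $\tilde h\asymp\tilde r\asymp\omega$.

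The states satisfy $\tilde z_k=\rho^{-k}Tz_k$ for a linear map $T$. The identities $\tilde x_0=x_0$ and $\tilde\kappa\tilde w_0=\rho\kappa w_0+(1-\rho)x_0$ show that $T$ and $T^{-1}$ are bounded. Put $Q(z)=\tilde V(Tz)$. Since $\tilde D(Tz)\ge c\|z\|^2$, inequality \eqref{drift} for the second system gives
\[
Q(Az)\le\rho^2Q(z)-c\omega\|z\|^2 .
\]
Now expand $Q(\Delta_{k+1})$, and take $M_k=-2\omega Q(A\Delta_k,B\chi_k)$, with $Q(\cdot,\cdot)$ the associated bilinear form. The other new terms are at most $C\epsilon_0\omega\|\Delta_k\|^2+C\omega^2$. This proves \eqref{form}. If $\tilde H\succ0$, then $\tilde V(z)\ge c\|z\|^2$, and the last claims follow.
\end{proof}

\begin{lemma}\label{lem:roots}~
\begin{itemize}
\item[(i)] The function $\log\rho(b)$ is concave and vanishes at $b=0$. For fixed $0<b<b'$,
\[
\rho(b)-\mu/\rho(b)\asymp\kappa,\qquad\log\rho(b)\asymp\omega,\qquad\log\rho(b')-\log\rho(b)\asymp\omega .
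\]
Hence Lemma~\ref{lem:form} applies to $\rho(b)$ if $b\le2L$ and $-b$ is not an eigenvalue of $H$.
\item[(ii)] Let $h\to0$ and $m\to\bar m<\infty$. Then $h^{-1}\log\rho(a)\to\alpha_{\bar m}(a)$. If $H\succeq\lambda I\succ0$ and $0<\beta'<\beta_{\bar m}(\lambda)$, then Lemma~\ref{lem:form} applies to $\rho=e^{-\beta'h}$, with $H+b_\rho I\succ0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The roots of \eqref{root} are $\rho$ and $\mu/\rho$, and
\[
\rho-\mu/\rho=\big(\gamma^2+2(1+\mu)\eta b+\eta^2b^2\big)^{1/2},\qquad\frac{d\log\rho}{db}=\frac\eta{\rho-\mu/\rho}.
\]
The derivative decreases in $b$. For bounded $b$ it lies between $c\omega$ and $\omega\max\{1,(2b)^{-1/2}\}$. Integrating proves the claims.

(ii) Here $r\asymp\omega\asymp h$ and $\kappa\asymp\gamma$. For $\rho=e^{th}$,
\begin{equation}\label{blimit}
b_\rho=\frac{\rho-1}{h\rho}\Big(1+m\frac{\rho-1}h\Big)\longrightarrow t+\bar mt^2
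\end{equation}
locally uniformly in $t$. The positive root of $t+\bar mt^2=a$ is $\alpha_{\bar m}(a)$, which gives the first claim. With $\beta=\beta_{\bar m}(\lambda)$ we have $2\bar m\beta\le1$, and $t-\bar mt^2$ increases strictly on $[0,\beta]$ to a value at most $\lambda$. So for $t=-\beta'$ the limit in \eqref{blimit} lies in $(-\lambda,0)$. Finally, $\rho^2-\mu=\gamma(1-2\bar m\beta'+o(1))\ge c\kappa$.
\end{proof}

\section{Detailed Proofs for Section~\ref{sec:global}}

These proofs use Theorem~\ref{thm:escape}, whose proof relies only on Appendix~\ref{app:basic}.

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}

We may assume $K\ge K_0$. Fix $R,R'$ as in \eqref{stay}, and let $\cT=\min\{k:\dd_k\le R'\}$. We first show that, for every initial state with $V_0\le K+1$,
\begin{equation}\label{hit}
\PP(\cT\ge n)\le3e^{-crn}\qquad\text{if }n\ge C\ell/r\text{ and }h\ell\le c .
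\end{equation}
Put $\epsilon_n=h+1/(rn)$. By the choice of the constants in \eqref{hit}, $\epsilon_n\ell$ is as small as we wish.

\medskip\noindent$\bullet$ {\bf Visits.} For each saddle choose a radius for which Theorem~\ref{thm:escape} holds with $\delta=1/2$. By compactness, there are finitely many saddle states $\hat z_i$, with radii $R_i$, whose open balls of radius $R_i/2$ cover all saddle states. If there are finitely many saddles, take the $R_i$ so small that each closed $R_i$-ball contains no other point of $S\times\{0\}$.

A \emph{visit} begins at the first time, at or after the end of the previous visit, at which $\|z_k-\hat z_i\|\le R_i/2$ for some $i$. We take the least such $i$. The visit ends when $\|z_k-\hat z_i\|>R_i$. Let $t_j$ be the length of the $j$th visit, or zero if there is none. By Lemma~\ref{lem:roots}(i), $\omega n^*\le C\log(1/\eta)$. Theorem~\ref{thm:escape}(i) and the strong Markov property give a constant $c_1>0$ such that
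\begin{equation}\label{visits}
\EE\,e^{c_1\omega(t_1+\dots+t_j)}\le\eta^{-Cj}\qquad\text{for all }j .
\end{equation}

\medskip\noindent$\bullet$ {\bf Time outside visits.} Use \eqref{budget} with $t=(C_0+1)rn/s$, and recall that $V\ge0$. Except with probability $e^{-rn}$,
\begin{equation}\label{sumD}
\sum_{k<n}D_k\le Cn\epsilon_n .
\end{equation}
At each time before $\cT$ that is outside a visit, $D_k\ge c$. So if \eqref{sumD} holds and $\cT\ge n$, at least $n/2$ of the first $n$ steps belong to visits.

\medskip\noindent$\bullet$ {\bf Number of visits.} Let $J_n$ be the number of visits begun before time $n$. All but possibly the last have ended by then. Note that $\omega n\epsilon_n\ge\omega/r\ge1$.

Suppose there are finitely many saddles. By \eqref{step}, a completed visit spends at least $c/\omega$ steps in the annulus $R_i/2\le\|z-\hat z_i\|\le R_i$, where $D\ge c$. So \eqref{sumD} gives $J_n\le C\omega n\epsilon_n$.

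In general, sum \eqref{step2} over the steps $k<n$ that belong to visits, with $\bar z$ the center of the current visit. A completed visit raises the squared distance by at least $\frac34R_i^2$, and the last visit lowers it by at most a constant. Therefore
\[
J_n\le C+C\omega\sum_{k<n}\sqrt{D_k}+C\omega^2n+C\Big|\sum_{k<n}M_k\Big|,
\]
where $M_k=0$ outside visits. By Azuma's inequality, $|\sum M_k|\le C\omega n\sqrt r$ except with probability $e^{-rn}$. By \eqref{sumD} and Cauchy--Schwarz, $\sum\sqrt{D_k}\le Cn\sqrt{\epsilon_n}$. Since $r\le\omega\le h\le\epsilon_n\le1$, we get $J_n\le C\omega n\sqrt{\epsilon_n}$.

In either case, let $\bar J$ be the integer part of the deterministic bound on $J_n$. By \eqref{visits},
\[
\PP(t_1+\dots+t_{\bar J}\ge n/2)\le\eta^{-C\bar J}e^{-c_1\omega n/2}\le e^{-c_1\omega n/4},
\]
because $\epsilon_n\ell$ is small. As $\omega\ge r$, this proves \eqref{hit}.

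\medskip\noindent$\bullet$ {\bf The last iterate.} Take $n=\lceil C\ell/r\rceil$ with $C$ large, and let $k\ge2n$. Since $\ell\ge\log(1/h)$, each term $e^{-crn}$ above is at most $h^2$. Since $h\ell\le c$, we also have $2rn\le h^{-2}$.

Let $\cE$ be the event that $V_{k-2n}\le K+1$, that the chain then meets $\{\dd\le R'\}$ within $n$ steps, and that from its first such time until time $k$ it stays in $\{\dd\le R\}$. Lemma~\ref{lem:trap}(i), \eqref{hit} and \eqref{stay} give $\PP(\cE^c)\le Ch^2$. Lemma~\ref{lem:trap}(ii), applied at the meeting time, gives $\EE[\dd_k^2;\cE]\le Ch$. Finally,
\[
\EE[\dd_k^2;\cE^c]\le\big(\EE\,\dd_k^4\cdot\PP(\cE^c)\big)^{1/2}\le Ch .
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:const}}\label{app:const}

We may assume $\delta<1$. Since $\eta=h^2/m\ge ch^2$, Theorem~\ref{thm:global} applies with $N=O(h^{-1}\log(1/h))$. It remains to treat $k\le n:=\lceil h^{-5/4}\rceil$. By \eqref{budget} and a union bound, with probability tending to one,
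\begin{equation}\label{mono}
V_{j'}+\frac r8\sum_{j\le i<j'}D_i\le V_j+\sqrt h\qquad\text{for all }j\le j'\le n .
\end{equation}

Put $\beta'=\beta_{\bar m}(\lambda)/(1+\delta/2)$. Choose $R\le R_0/2$ so small that the closed $R$-balls around the points of $S\times\{0\}$ are disjoint, and that Theorem~\ref{thm:escape} holds at each saddle with $\delta/2$ in place of $\delta$. Require also that, in the ball around each minimum $z^*=(x^*,0)$,
\[
\|\nabla F(x)-\nabla^2F(x^*)(x-x^*)\|\le\epsilon_0\|z-z^*\|,
\]
where $\epsilon_0$ comes from Lemma~\ref{lem:form} with $\rho=e^{-\beta'h}$.

Now let a visit begin on entering the $R'$-ball of a saddle state and end on leaving its $R$-ball. A completed visit spends at least $c/\omega$ steps between the radii $R/2$ and $R$. As $r\asymp\omega$, it contributes at least a constant $c_*>0$ to $\frac r8\sum D_i$, and $c_*$ does not depend on $R'\le R/2$. Choose $R'$ so small that \eqref{stay} holds and $|V-F(\hat x)|\le c_*/4$ on the $R'$-ball of each saddle. Require also that $\inf V>F(x_0)$ on this ball whenever $F(\hat x)>F(x_0)$.

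On \eqref{mono}, only the levels $F_1,\dots,F_J$ can be visited before time $n$. After a visit to $\hat x$ has ended, $V<F(\hat x)-c_*/2$ until time $n$. So the levels of successive visits decrease strictly. By Theorem~\ref{thm:escape}(i) and Lemma~\ref{lem:roots}(ii), with probability tending to one, each of the first $J$ visits lasts at most $(1+\delta)\log(1/h)/(2h\,\alpha_{\bar m}(a(\hat x)))$ steps, where $\hat x$ is its saddle. Define $\cT$ as before. By \eqref{mono}, at most $C/h$ steps before $\min\{\cT,n\}$ lie outside visits. Since $\alpha_{\bar m}$ is increasing, with probability tending to one,
\begin{equation}\label{Tbound}
\cT\le(1+\delta)\frac{\log(1/h)}{2h}\sum_{j=1}^J\frac1{\alpha_{\bar m}(a_j)}+\frac Ch .
\end{equation}

For $k\ge(1+\delta)k^*$ and small $h$, \eqref{Tbound} implies $k-\cT\ge\log(1/h)/(2h\beta')$, that is, $\rho^{2(k-\cT)}\le h$. Let $\cE$ be the event that \eqref{Tbound} holds and that the chain stays in $\{\dd\le R\}$ from time $\cT$ to time $k$. By \eqref{stay}, $\PP(\cE)\to1$ uniformly in $k\le n$. On $\cE$ the chain stays in a single ball, by \eqref{step}. We iterate \eqref{form} from time $\cT$, for the chain killed on leaving that ball, and use $Q(z)\asymp\|z\|^2$. This gives
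\[
\EE[\dd_k^2;\cE]\le Ch+\frac{C\omega^2}{1-\rho^2}\le Ch .
\]
Markov's inequality completes the proof.\qed

\section{Detailed Proofs for Section~\ref{sec:local}}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\noindent$\bullet$ {\bf Localization.} Take $R'$ as in \eqref{stay}. Put $j_0=k-N\ge N$ and $\cE=\{\|z_{j_0}-z^*\|\le R'\}$. By Theorem~\ref{thm:global} and \eqref{stay}, except with probability $Ch$ we have $\dd_{j_0}\le R'$ and $\dd_j\le R$ for all $j_0\le j\le k+N$. Since $x^*$ is isolated and $R$ is small, \eqref{step} shows that the chain then lies in the $R$-ball of $z^*$ at all of these times or at none. So replacing the indicator in the theorem by $\mathbf 1_\cE$ costs $Ch$. Moreover, $\|z_j-z^*\|\le\dd_j+C$ always holds, so
\begin{equation}\label{loc}
\EE[\|z_j-z^*\|^2;\cE]\le Ch\qquad(j_0\le j\le k+N).
\end{equation}

\medskip\noindent$\bullet$ {\bf Linearization.} We have $z_{j+1}-z^*=A(z_j-z^*)-\omega B(\varphi_j+\zeta_j)$ with $\varphi_j=\nabla F(x_j)-H(x_j-x^*)$. Furthermore,
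\[
\|\varphi_j\|\le C\|z_j-z^*\|^2,\qquad\|\Sigma(x_j)-\Sigma(x^*)\|\le C\|z_j-z^*\| .
\]
These bounds hold near $x^*$ by hypothesis, and elsewhere because $\nabla^2F$ and $\Sigma$ are bounded.

Let $\Pi z=y-\mu\theta w$. Let $\Psi_j$ be the $dq\times d$ matrix whose $i$th block is $-\sqrt r\,\Pi A^{k_i-1-j}B$ for $j<k_i$, and zero otherwise. By \eqref{stable},
\begin{equation}\label{weights}
\sum_j\|\Psi_j\|^p\le Cr^{p/2-1}\qquad(p=1,2,3).
\end{equation}
Write $\mathbf U=(U_{k_i})_{i\le q}$ and $\mathbf G=(G_{k_i})_{i\le q}$. Since $\omega/\sqrt h=\sqrt r$, we have $\mathbf G=\sum_{j\in\mathbb Z}\Psi_j\vartheta_j$. Enlarge the constant in $N$ so that $e^{-crN}\le h$. Then the terms with $j<j_0$ contribute at most $Ch$ in $L^2$. Variation of constants, \eqref{loc} and \eqref{weights} give
\[
\EE\Big[\Big\|\mathbf U-\sum_{j\ge j_0}\Psi_j\zeta_j\Big\|;\cE\Big]\le Ce^{-crN}+Ch\sum_j\|\Psi_j\|\le\frac{Ch}{\sqrt r}=C\sqrt{h(1+m)} .
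\]

\medskip\noindent$\bullet$ {\bf Replacement.} Take the $\vartheta_j$ independent of the algorithm. Put $X_j=\sum_{j_0\le i<j}\Psi_i\zeta_i$ and $\phi_j(u)=\EE\phi(u+\sum_{i>j}\Psi_i\vartheta_i)$. The remaining error is the telescoping sum
\[
\sum_{j\ge j_0}\EE\big[\phi_j(X_j+\Psi_j\zeta_j)-\phi_j(X_j+\Psi_j\vartheta_j);\cE\big].
\]
Both $X_j$ and $\cE$ are determined by the history up to $z_j$. In the Taylor expansion at $X_j$, the first-order terms therefore have mean zero. The $j$th summand is at most
\[
C\|\Psi_j\|^2\,\EE[\|\Sigma(x_j)-\Sigma(x^*)\|;\cE]+C\|\Psi_j\|^3
\]
in absolute value. By \eqref{loc} and \eqref{weights}, the sum is at most $C\sqrt h+C\sqrt r\le C\sqrt h$.

\medskip\noindent$\bullet$ {\bf Covariance.} Put $u_i=1+\mu-\eta\lambda_i$, and let
\[
\Gamma_0=\EE G_k^{(i)}G_k^{(j)},\qquad\Gamma_+=\EE G_{k+1}^{(i)}G_k^{(j)},\qquad\Gamma_-=\EE G_k^{(i)}G_{k+1}^{(j)} .
\]
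Stationarity in \eqref{ar2} gives $\Gamma_+=u_i\Gamma_0-\mu\Gamma_-$, $\Gamma_-=u_j\Gamma_0-\mu\Gamma_+$, and
\[
\Gamma_0=(u_iu_j+\mu^2)\Gamma_0-\mu u_i\Gamma_+-\mu u_j\Gamma_-+\eta\gamma\,\Sigma(x^*)_{ij}.
\]
Eliminating $\Gamma_\pm$ yields
\[
\Gamma_0\Big[\frac{\gamma}{1+\mu}\big((1+\mu)^2-u_iu_j\big)+\frac{\mu(u_i-u_j)^2}{\gamma(1+\mu)}\Big]=\eta\gamma\,\Sigma(x^*)_{ij},
\]
which is \eqref{cov}.\qed

\subsection{Proof of Theorem~\ref{thm:escape}}\label{app:escape}

Let $H=\nabla^2F(\hat x)$, and let $v$ be a unit vector as in Assumption~\ref{ass:land} for $a=a(\hat x)$. A constant $\epsilon\in(0,\epsilon_0]$ will be chosen below. Take $R\le1/2$ so small that, on the ball $\|x-\hat x\|\le2R$, the function $\psi(x)=\nabla F(x)-H(x-\hat x)$ is $(\epsilon/2)$-Lipschitz and $v^\top\Sigma(x)v\ge\frac12v^\top\Sigma(\hat x)v$.

Let $\pi$ be the projection onto this ball. Replace the stochastic gradient by $\nabla f(\pi x,\xi)+H(x-\pi x)$, whose mean is $H(x-\hat x)+\psi(\pi x)$. This does not change the chain up to time $\tau_R$, and it makes both bounds global. We work with the modified chain.

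\medskip\noindent{\bf Proof of (i).} Fix $b\in(a/(1+\delta),a)$ such that $-b$ is not an eigenvalue of $H$. Put $\rho=\rho(b)$ and $\rho_a=\rho(a)$, and take $Q$ and $\epsilon_0$ from Lemma~\ref{lem:form}. Let $z_k,z'_k$ be independent copies with the same initial state. Their difference $\Delta_k=z_k-z_k'$ satisfies $\Delta_0=0$ and
\[
\Delta_{k+1}=A\Delta_k-\omega B(\varphi_k+\chi_k).
\]
Here $\|\varphi_k\|\le\epsilon\|\Delta_k\|$, $\EE_k\chi_k=0$, $\|\chi_k\|\le2\sigma$, and $\EE_k\langle v,\chi_k\rangle^2\ge v^\top\Sigma(\hat x)v$. Until $\epsilon$ is chosen, no constant depends on $\epsilon$, on $R$, or on the initial state.

\medskip\noindent$\bullet$ {\bf A weighted energy bound.} Put $I_n=\omega\sum_{k<n}\rho^{-2k}\|\Delta_k\|^2$. Multiply \eqref{form} by $\rho^{-2k-2}$ and sum, using $\log\rho\asymp\omega$. For some $c_1>0$,
\[
\rho^{-2n}Q(\Delta_n)\le-2c_1I_n+C\omega+\sum_{k<n}\rho^{-2k-2}M_k .
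\]
With $Y_n=\sum_{k<n}\rho^{-2k-2}M_k-c_1I_n$, this implies
\begin{equation}\label{In}
c_1I_n\le C\rho^{-2n}\|\Delta_n\|^2+C\omega+Y_n .
\end{equation}
For $k\ge j$ we have $(\rho^{-2k-2}M_k)^2\le C\omega\rho^{-2j}(I_{k+1}-I_k)$. By Hoeffding's lemma, $\exp(c\rho^{2j}(Y_n-Y_j)/\omega)$ is a supermartingale in $n\ge j$ for a small $c$. Hence
\begin{equation}\label{Ytail}
\PP(Y_n-Y_j>t\omega)\le\exp(-ct\rho^{2j}).
\end{equation}

\medskip\noindent$\bullet$ {\bf The unstable coordinate.} Let $\Lambda$ be the functional \eqref{functional} for $v$ and $\rho_a$. It is bounded, since $0\le1-\nu\le\rho_a-\mu/\rho_a\le C\kappa$. It satisfies $\Lambda(\Delta_{k+1})=\rho_a\Lambda(\Delta_k)-\omega\langle v,\varphi_k+\chi_k\rangle$. Therefore
\[
Z_n:=\omega\sum_{k<n}\rho_a^{-k-1}\langle v,\chi_k\rangle=-\rho_a^{-n}\Lambda(\Delta_n)-\omega\sum_{k<n}\rho_a^{-k-1}\langle v,\varphi_k\rangle .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:roots}(i), the last term has absolute value at most
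\[
\epsilon\Big(\omega\sum_{k\ge0}(\rho/\rho_a)^{2k}\Big)^{1/2}I_n^{1/2}\le C\epsilon I_n^{1/2}.
\]
Together with \eqref{In}, this gives the pathwise inequality
\begin{equation}\label{key}
Z_n^2\le C_1\rho^{-2n}\|\Delta_n\|^2+C_1\epsilon^2\big(\omega+\max\{Y_n,0\}\big).
\end{equation}

The process $Z_n$ is a martingale with $\EE(Z_n-Z_j)^2\le C\omega\rho^{-2j}$. Azuma's inequality gives $\EE Z_n^4\le C\omega^2$, and $\EE Z_n^2\ge c\omega$ for $n\ge1/\omega$. By the Paley--Zygmund inequality, there are constants $c_2,p>0$ such that
\[
\PP(|Z_n|\ge2c_2\sqrt\omega)\ge2p\qquad\text{for all }n\ge1/\omega .
\]

\medskip\noindent$\bullet$ {\bf Bad blocks.} By \eqref{Ytail}, choose $K_1$ such that $\PP(Y_n>K_1\omega)\le p$ for all $n$. Let $n_j=j\lceil K_2/\omega\rceil$ with $K_2\ge1$, and define
\begin{align*}
\cB_1&=\{|Z_{n_1}|<2c_2\sqrt\omega\}\cup\{Y_{n_1}>K_1\omega\},\\
\cB_j&=\{|Z_{n_j}-Z_{n_{j-1}}|>2^{-j}c_2\sqrt\omega\}\cup\{Y_{n_j}-Y_{n_{j-1}}>2^{-j}\omega\}\qquad(j\ge2).
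\end{align*}
Then $\PP(\cB_1)\le1-p$. For $j\ge2$, Chebyshev's inequality and \eqref{Ytail} give
\[
\PP(\cB_j)\le C4^j\rho^{-2n_{j-1}}\le C4^je^{-cK_2(j-1)}\le p\,4^{-j},
\]
once $K_2$ is large. Consequently,
\begin{equation}\label{renew}
\sum_{j\ge1}\PP(\cB_j)(1+p/2)^j\le(1-p)(1+p/2)+p\sum_{j\ge2}2^{-j}\le1 .
\end{equation}

Now fix $\epsilon$ with $C_1\epsilon^2(K_1+2)\le c_2^2/2$. If none of $\cB_1,\dots,\cB_j$ occurs, then $|Z_{n_j}|\ge c_2\sqrt\omega$ and $Y_{n_j}\le(K_1+1)\omega$. Inequality \eqref{key} then gives $\|\Delta_{n_j}\|^2\ge c_3\omega\rho^{2n_j}$ with $c_3=c_2^2/(2C_1)$. Let $j_*\ge1$ be the least index for which this lower bound exceeds one. Since $2R\le1$, both copies can remain in the $R$-ball through time $n_{j_*}$ only if some $\cB_j$ with $j\le j_*$ occurs. By concavity, $\log\rho\ge(b/a)\log\rho_a$. Hence
\[
n_{j_*}\le(1+\delta)n^*+C/\omega .
\]

\medskip\noindent$\bullet$ {\bf Renewal.} Let $P_i=\sup_{z_0}\PP(\tau_R>n_i)^2$. The square is the probability that both copies remain in the ball through time $n_i$. The event $\cB_j$ is determined at time $n_j$, and given the past the two copies continue independently. So for $i>j_*$,
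\[
P_i\le\sum_{j=1}^{j_*}\PP(\cB_j)P_{i-j}.
\]
We claim that $P_i\le(1+p/2)^{j_*-i}$ for all $i\ge0$. This is trivial for $i\le j_*$, and follows by induction from \eqref{renew} for larger $i$. Since $n_1\asymp1/\omega$, part (i) follows.

\medskip\noindent{\bf Proof of (ii).} Now take $b=(1+\delta)a\le2L$, $\rho=\rho(b)$, and $\epsilon$ equal to the corresponding $\epsilon_0$. Then $H+bI\succ0$. Apply Lemma~\ref{lem:form} to $\Delta_k=z_k-\hat z$. Since $\rho^2-1\ge c\omega$, for a large $C_2$ the process $\rho^{-2k}(Q(\Delta_k)+C_2\omega)$ is a nonnegative supermartingale. It starts at $C_2\omega$, and on $\{\tau_R\le n\}$ it reaches $cR^2\rho^{-2n}$. The maximal inequality gives $\PP(\tau_R\le n)\le C\omega\rho^{2n}$. By concavity, $\log\rho\le(1+\delta)\log\rho(a)$. So $\omega\rho^{2n}\le\omega^{\delta^2}$ for $n\le(1-\delta)n^*$.\qed

\section{Detailed Proof for Section~\ref{sec:well}}\label{app:well}

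Let $z^*=(1,0)$, and let $A$ correspond to $H=\lambda$. Define $\Xi_0=0$ and $\Xi_{k+1}=A\Xi_k-\omega B\zeta_k$. This is \eqref{normal} for the objective $\lambda x^2/2$, driven by the noise of the algorithm. Apply Lemma~\ref{lem:trap}(ii) to it with $R^2=h\log(1/h)$. Since $rk^*\le C\log(1/h)$, with probability tending to one,
\begin{equation}\label{Xi}
\max_{k\le k^*}\|\Xi_k\|^2\le h\log(1/h).
\end{equation}
The process $\Delta_k=z_k-z^*-\Xi_k$ satisfies
\begin{equation}\label{wellrec}
\Delta_{k+1}=A\Delta_k-\omega B\varphi_k,\qquad\varphi_k=F'(x_k)-\lambda(x_k-1).
\end{equation}
The hypotheses on $F$ and the oddness of $F'$ give $\varphi_k\ge0$, with equality when $x_k\ge1/2$.

If $\bar m<\infty$, put $\beta=\beta_{\bar m}(\lambda)$ and
\[
j_0=\Big\lfloor\frac{(1-\delta)\log(1/h)}{2h\,\alpha_{\bar m}(a)}\Big\rfloor,\qquad\varrho=e^{-(1+\delta/2)\beta h}.
\]
If $\bar m=\infty$, put $j_0=0$ and $\varrho=\mu$. Fix a small $R>0$. By Theorem~\ref{thm:escape}(ii) with $\delta/2$ and Lemma~\ref{lem:roots}(ii), with probability tending to one, $\|z_k\|\le R$ for all $k\le j_0$. On this event and \eqref{Xi}, we claim that
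\begin{equation}\label{claim}
\|z_k-z^*\|\ge c\varrho^{\,k-j_0}-\sqrt{h\log(1/h)}\qquad(j_0\le k\le k^*).
\end{equation}

\medskip\noindent$\bullet$ {\bf Case $4\bar m\lambda<1$.} Here $-\beta$ is a simple root of $t+\bar mt^2=-\lambda$. By \eqref{blimit} and the intermediate value theorem, there is $\rho=e^{-(\beta+o(1))h}\ge\varrho$ with $b_\rho=-\lambda$. Take $\Lambda$ from \eqref{functional} with $v=-1$. We have $1-\nu=\gamma(1-\bar m\beta+o(1))\asymp\kappa$. So $\Lambda$ is bounded and, for small $R$,
\[
\Lambda(\Delta_{j_0})\ge(1-\nu)/\kappa-CR-o(1)\ge c .
\]
By \eqref{wellrec}, $\Lambda(\Delta_{k+1})=\rho\Lambda(\Delta_k)+\omega\varphi_k\ge\rho\Lambda(\Delta_k)$. Hence $\|\Delta_k\|\ge c\varrho^{\,k-j_0}$, which gives \eqref{claim}.

\medskip\noindent$\bullet$ {\bf Case $4\bar m\lambda\ge1$.} The $2\times2$ matrix $A$ is similar to the companion matrix of \eqref{msgd}, so $\det A=\mu$. The least singular value of $A^n$ is therefore $\mu^n/\|A^n\|$. It is at least $c\varrho^n$. For $\bar m=\infty$ this follows from \eqref{stable}. For $\bar m<\infty$ it follows from $\mu=e^{-(2\beta+o(1))h}$ and from $\|A^n\|\le Ce^{-(1-\delta/4)\beta hn}$, which holds by Lemmas~\ref{lem:form} and~\ref{lem:roots}(ii).

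Inequality \eqref{claim} is trivial unless $\|z_k-z^*\|\le1/4$. In that case, let $j\in(j_0,k]$ be the first time of the current stay in this ball. We have $\gamma=h/m\to0$, and \eqref{normal} gives $\|z_j-z_{j-1}\|\le C(\gamma+\omega)(1+\|z_{j-1}\|)$. Thus $\|z_j-z^*\|\ge1/8$ and $\|\Delta_j\|\ge c$. Inside the ball $x>1/2$, so $\Delta_k=A^{k-j}\Delta_j$. This gives \eqref{claim}.

\medskip\noindent$\bullet$ {\bf Conclusion.} For $j_0\le k\le(1-\delta)k^*$, the definitions give $\varrho^{\,k-j_0}\ge ch^{1/2-\delta/4}$. For $\bar m<\infty$ this uses $(1-\delta)(1+\delta/2)\le1-\delta/2$. For $\bar m=\infty$ it uses $k^*=\log(1/h)/(2\gamma)$ and $\gamma\to0$. So \eqref{claim} implies
\[
\|z_k-z^*\|^2\ge ch^{1-\delta/2}\ge h^{1-\delta/3}
\]
for small $h$. For $k\le j_0$ we have $\|z_k-z^*\|\ge1-R$. The same argument applied to $-x_k$ handles the minimum $-1$. This proves Theorem~\ref{thm:well}.\qed

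\end{document}
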